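\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\defeq}{\stackrel{\scriptscriptstyle\textup{def}}{=}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\tol}{tol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Support recovery of diffusion models is decided by the tails of the noise}
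\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A diffusion model with Gaussian noise is known to converge to a smooth data manifold even when its denoiser has a fixed relative error of any size below $100\%$. We determine how this depends on the law of the noise. For log-concave noise $e^{-V}$ with a smooth, superlinear tail shape, the largest tolerable error is exactly the cosine of the worst angle between $z$ and $\nabla V(z)$ at infinity, and below it the support of every compactly supported distribution is reached. For isotropic noise there is a transition at exponential tails. Log-concave noise tolerates every error below $100\%$, while Student-$t$, Poisson flow, stable and stretched exponential noise tolerate none. For independent coordinates with tails $e^{-|t|^p}$, $p>1$, the tolerance is of order $d^{-|1/2-1/p|}$, so only Gaussian tails are robust in high dimension. We also find the sharp worst-case probability of being away from the support after $N$ geometric steps, which decays like $e^{-cN^2}$. The proofs replace all geometric analysis of the cut-locus by one integration by parts.
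\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Main Results}

A diffusion model corrupts the data with noise, learns to undo the corruption, and generates samples by applying the learned denoiser at smaller and smaller noise levels. Alieva, Iyer, Novikov and Ryzhik~\cite{AINR} found that this procedure is remarkably stable. If the noise is Gaussian and the data lie on a smooth closed manifold, then the samples converge to that manifold, even if the denoiser has a fixed relative error $\delta<1$ and the time steps are not small. One can build such a model from any noise law, and many laws have been tried. In this paper we ask which of them have this stability. The answer is governed by the tails of the noise, and it singles out the Gaussian.

Let $d\ge2$, and let $\rho_0$ be a probability distribution on $\R^d$ with compact support $\cM$. We do not assume that $\cM$ is a manifold. Let the noise $Z$ have density $k=e^{-V}$, where $V\colon\R^d\to\R$ is continuous. At noise level $\sigma>0$ one observes $Y+\sigma Z$, with $Y\sim\rho_0$ independent of $Z$. The posterior law of $Y$ given the observation $x$, and the exact denoiser, are
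\begin{equation}\label{e:posterior}
\pi_{\sigma,x}(dy)\propto k\Big(\frac{x-y}{\sigma}\Big)\,\rho_0(dy)\,,
\qquad
\zeta_\sigma(x)\defeq\int y\,\pi_{\sigma,x}(dy)\,.
\end{equation}
Let $\delta\in[0,1)$. A measurable family of maps $\hat\zeta_\sigma$ is a \emph{$\delta$-accurate denoiser} if
\begin{equation}\label{e:relError}
\abs{\hat\zeta_\sigma(x)-\zeta_\sigma(x)}\le\delta\,\abs{\zeta_\sigma(x)-x}
\quad\text{for all }x\in\R^d,\ \sigma>0\,.
\end{equation}
This is a relative error in the predicted noise. For Gaussian $Z$ the vector $\zeta_\sigma(x)-x$ is $\sigma^2$ times the score, and \eqref{e:relError} is the hypothesis of~\cite{AINR}.

Fix $\sigma_0>0$, a ratio $\alpha\in(0,1)$, a step size $h\in(0,1]$ and a point $X_0\in\R^d$. The sampler is
\begin{equation}\label{e:scheme}
X_{n+1}=X_n+h\big(\hat\zeta_{\sigma_n}(X_n)-X_n\big)+\sigma_n\xi_{n+1}\,,
\qquad \sigma_n=\sigma_0\alpha^n\,.
\end{equation}
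The injected noises $\xi_n$ are independent copies of a random vector $\xi$ with density $q$. Throughout the paper we assume
\begin{equation}\label{e:xi}
q>0\,,\qquad q\in W^{1,1}(\R^d)\,,\qquad \E\log(1+\abs\xi)<\infty\,.
\end{equation}
The scheme of~\cite{AINR}, with parameter $\gamma>1$ and time ratio $\alpha^2$, is the case where $Z$ is Gaussian, $h=\gamma(1-\alpha^2)/2$ and $\xi\sim\mathcal N(0,(\gamma-1)(1-\alpha^2)I)$. More generally, suppose that $Z$ has the law of $aZ+\xi/\alpha$ for some $a\in[0,1)$. Then \eqref{e:scheme}, with $h=1-a\alpha$ and with $Y$ in place of its estimate, carries the law of $Y+\sigma_nZ$ to that of $Y+\sigma_{n+1}Z$. This is the natural update for stable noise. For any noise, the choice $a=0$ gives the sampler that denoises and then adds fresh noise.

We say that the sampler \emph{reaches the support} if $d(X_n,\cM)\to0$ almost surely. We say that it \emph{hallucinates} if, with positive probability, $d(X_n,\cM)\ge1/2$ for all large $n$. We call $\rho_0$ \emph{regular} if there are $c,m>0$ with
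\begin{equation}\label{e:regular}
\rho_0(B(y,r))\ge cr^m\quad\text{for all }y\in\cM,\ r\in(0,1]\,.
\end{equation}
Finite sets, positive continuous densities on closed manifolds, self-similar measures and finite mixtures of these are regular. Finally, the \emph{tolerance} $\tol(k)$ of the noise is the supremum of all $\delta$ with the following property: there is $h_0>0$ such that every sampler~\eqref{e:scheme} with $h\le h_0$ reaches the support, for all regular data and all $\delta$-accurate denoisers. If there is no such $\delta$ we set $\tol(k)=0$.

Informally, we prove the following.
\begin{enumerate}
\item For tails lighter than exponential, the tolerance is given by an explicit formula. It equals one exactly when the tail is isotropic.
\item For isotropic noise, the tolerance jumps from one to zero as the tail becomes heavier than exponential.
\item Among the usual noises with independent coordinates, only those with Gaussian-type tails have a tolerance that does not vanish with the dimension.
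\item For isotropic tails $e^{-\abs z^p}$ with $p>1$, the worst-case probability of being away from the support after $N$ steps is $\alpha^{(p-1)N^2/2}$, to leading order in the exponent.
\end{enumerate}

\subsubsection{The tolerance of light-tailed noise}

We say that $k$ has \emph{tail shape} $W$ and \emph{tail index} $p>0$ if there are numbers $s(\sigma)>0$ such that
\begin{equation}\label{e:shape}
W_\sigma(z)\defeq\frac{V(z/\sigma)}{s(\sigma)}\longrightarrow W(z)
\quad\text{locally uniformly as }\sigma\to0\,,
\end{equation}
where $W$ is even, homogeneous of degree $p$, and positive away from the origin. We set
\begin{equation}\label{e:deltaStar}
\delta_*(W)\defeq\inf\Big\{\frac{z\cdot\nabla W(z)}{\abs z\,\abs{\nabla W(z)}}\ \Big|\ z\ne0,\ W\text{ is differentiable at }z\Big\}\,.
\end{equation}

\begin{theorem}\label{t:light}
Let $k=e^{-V}$ have tail shape $W$ and tail index $p$.
\begin{enumerate}
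\item Suppose that $p>1$, that $V$ is convex, and that $V$ and $W$ are $C^1$ away from the origin. For every $\delta<\delta_*(W)$ there is $h_0=h_0(\delta,W)>0$ such that, if $h\le h_0$, then the sampler reaches the support for every compactly supported $\rho_0$ and every $\delta$-accurate denoiser. If $W$ is radial, one can take $h_0=1$.
\item Let $p>0$ be arbitrary and $\delta_*(W)<\delta<1$. For every sufficiently small $h$ there are two disjoint balls with the following property. If $\rho_0$ is supported in their union and charges both, then there is a continuous $\delta$-accurate denoiser for which the sampler hallucinates, whatever $\alpha,\sigma_0,X_0$ and $\xi$ are.
\end{enumerate}
In particular, under the hypotheses of the first assertion, $\tol(k)=\delta_*(W)$.
\end{theorem}

For $C^1$ shapes, $\delta_*(W)=1$ if and only if $W$ is radial. For Gaussian noise whose covariance has condition number $\kappa$, the Kantorovich inequality gives $\delta_*(W)=2\sqrt\kappa/(1+\kappa)$.

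\subsubsection{The transition at exponential tails}

For radial $W$ the angle in \eqref{e:deltaStar} is no obstruction. There is a second obstruction, which concerns the decay of the tail rather than its shape.

\begin{theorem}\label{t:radial}
Let $k(z)=e^{-\psi(\abs z)}$, where $\psi$ is continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$.
\begin{enumerate}
\item Suppose that $k$ is log-concave. Then the sampler reaches the support for every $h\in(0,1]$, every $\delta<1$, all regular data and every $\delta$-accurate denoiser. Thus $\tol(k)=1$.
\item Suppose that, for some $a\in(1,\infty]$ and $p\in[0,1)$,
\begin{equation}\label{e:heavy}
t\psi'(t)\to a\quad\text{and}\quad\psi'(t)=O(t^{p-1})\quad\text{as }t\to\infty\,.
\end{equation}
For every $h$ and $\alpha$ there is a distribution $\rho_0$, with a positive analytic density on one or two circles, such that for \emph{every} $\delta>0$ there is a continuous $\delta$-accurate denoiser for which the sampler hallucinates, whatever $\sigma_0,X_0$ and $\xi$ are. Thus $\tol(k)=0$.
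\end{enumerate}
\end{theorem}

Hence the noise $k\propto e^{-\abs z^p}$ has tolerance one for $p\ge1$, and zero for $p<1$. Condition~\eqref{e:heavy} also holds for the kernels $(1+\abs z^2)^{-a/2}$ of Student-$t$ and Poisson flow models, for non-Gaussian isotropic stable laws, and for log-normal tails. The data in the second assertion satisfy the manifold hypothesis of~\cite{AINR}. So on these data an arbitrarily small relative error defeats the heavy-tailed model, while no relative error below $100\%$ defeats the Gaussian one.

\subsubsection{Noise with independent coordinates}

Recall that $\phi$ is regularly varying with index $p$ if $\phi(ct)/\phi(t)\to c^p$ as $t\to\infty$, for every $c>0$.

\begin{theorem}\label{t:iid}
Let $k(z)=\prod_{i=1}^de^{-\phi(z_i)}$, where $\phi$ is even and continuous.
\begin{enumerate}
\item If $\phi$ is regularly varying with index $p>0$, then $\tol(k)\le2(d-1)^{-\abs{1/2-1/p}}$. If $p<1$, then $\tol(k)=0$.
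\item If in addition $p>1$ and $\phi$ is convex and $C^1$, then $\tol(k)\ge d^{-\abs{1/2-1/p}}$.
\item If $\phi$ is $C^1$ and $t\phi'(t)\to a\in(1,\infty)$ as $t\to\infty$, then $\tol(k)=0$.
\end{enumerate}
\end{theorem}

Among all these laws, the tolerance can stay positive as $d\to\infty$ only if $p=2$, and for convex $C^1$ functions $\phi$ it then equals one. For independent Laplace noise it is at most $2/\sqrt{d-1}$.

\subsubsection{The probability of missing the support}

The next result shows quantitatively how stability is lost as $p$ decreases to one. It is new for Gaussian noise as well.

\begin{theorem}\label{t:rate}
Let $k\propto e^{-\abs z^p/p}$ with $p>1$, and let $\xi$ be a centered Gaussian. Fix $h\in(0,1]$ and $\alpha,\delta\in(0,1)$.
\begin{enumerate}
\item For all regular data, every $\delta$-accurate denoiser and every $\eps>0$,
\begin{equation}\label{e:rateUpper}
\limsup_{N\to\infty}\frac1{N^2}\log\P\big(d(X_N,\cM)>\eps\big)\le-\frac{p-1}2\log\frac1\alpha\,.
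\end{equation}
\item For every $\eta>0$ there are a uniform distribution on two circles and a continuous $\delta$-accurate denoiser such that
\begin{equation}\label{e:rateLower}
\liminf_{N\to\infty}\frac1{N^2}\log\P\big(d(X_N,\cM)>1/2\big)\ge-\frac{p-1}2\log\frac1\alpha-\eta\,.
\end{equation}
\end{enumerate}
\end{theorem}

The sharp constant does not depend on the size $\delta$ of the error, on the step size $h$, or on the dimension.

\begin{remark}
The error in \eqref{e:relError} is measured in the Euclidean norm because denoisers are trained by least squares. If it is measured in another norm, the proof of the first assertion of Theorem~\ref{t:light} goes through with that norm and its dual in the denominator of \eqref{e:deltaStar}. For the norm $W^{1/p}$ the threshold becomes one. No change of norm removes the failure in Theorem~\ref{t:radial}, since it occurs for every $\delta>0$.
\end{remark}

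\begin{remark}
Our negative results are worst-case statements in the error model of~\cite{AINR}. The probability of hallucination does not decay with the number of steps, but we give no lower bound on it that is uniform in $d$ or $\delta$. We do not determine the tolerance for anisotropic noise with $p=1$, or for isotropic noise where $\psi'$ tends to zero more slowly than every power.
\end{remark}

We now explain the mechanism. As observed in~\cite{AINR}, the obstacle to convergence is the \emph{cut-locus}, the set of points with more than one nearest point on $\cM$. Away from it, $\zeta_\sigma$ is close to the nearest point and a step reduces the distance. Across it, the posterior switches from one nearest point to another in a layer of width about $\sigma^p$, and inside this layer the drift may vanish. The injected noise has size $\sigma$. If $p>1$, it throws the iterate out of the layer, except with probability about $\sigma^{p-1}$. If $p<1$ it does not, and a small error suffices to hold the iterate there.

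To make the first half of this picture rigorous for arbitrary data, we do not estimate the size of the cut-locus. We use instead that the layer is the region where the divergence of the denoiser is large. For log-concave noise this divergence is nonnegative, and it has a small average because the denoiser is bounded. Here and below, $\E_\pi$ denotes the average over two independent samples $Y,Y'$ from $\pi_{\sigma,x}$, and
\[
U\defeq x-Y\,,\qquad U'\defeq x-Y'\,.
\]

\begin{lemma}\label{l:divergence}
Let $V$ be convex, and $C^1$ away from the origin. Then $\zeta_\sigma$ is locally Lipschitz, and for all but countably many $x$,
\begin{equation}\label{e:Gamma}
\Gamma_\sigma(x)\defeq\sigma\,\nabla\cdot\zeta_\sigma(x)
=\frac12\E_\pi\Big[(U-U')\cdot\Big(\nabla V\Big(\frac U\sigma\Big)-\nabla V\Big(\frac{U'}\sigma\Big)\Big)\Big]\ge0\,.
\end{equation}
Moreover, for all $\sigma'\ge\sigma$ and all $x,c\in\R^d$,
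\begin{equation}\label{e:Stein}
\E\,\Gamma_\sigma(x+\sigma'\xi)\le\int_{\R^d}\abs{\zeta_\sigma(x+\sigma'w)-c}\,\abs{\nabla q(w)}\,dw\,.
\end{equation}
\end{lemma}

\subsection{Literature overview}

\subsubsection{Diffusion models with non-Gaussian noise}

The standard models~\cite{HJA,Song} use Gaussian noise. Heavy-tailed alternatives include Poisson flows~\cite{PFGM,PFGMpp}, Student-$t$ diffusions~\cite{Pandey}, and models driven by stable noise~\cite{Yoon,DLPM}. Their motivations include heavy-tailed data and, in~\cite{PFGMpp}, robustness of a deterministic sampler to network errors. The robustness reported there concerns a different error model, and does not conflict with Theorem~\ref{t:radial}. Jolicoeur-Martineau et al.~\cite{JM} compared several location-scale noises experimentally and found that the Gaussian performed best. Theorems~\ref{t:radial} and~\ref{t:iid} give a rigorous sense in which it is distinguished. Samples that fall between modes of the data are studied under the name of hallucination in~\cite{Aithal}.

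\subsubsection{Comparison to closely related work}

The closest work is~\cite{AINR}. From it we take the relative error model, the geometric steps, the bound on the size of the iterates, and the idea that the injected noise keeps the iterates away from the cut-locus. Its discrete time theorem treats Gaussian noise and a positive density on a closed $C^\infty$ manifold, and rests on a tube estimate for the cut-locus that is proved by semialgebraic approximation. For Gaussian noise and $h\le1$, Theorem~\ref{t:light} gives convergence with no hypothesis on the data beyond compact support, and Remark~\ref{r:exponential} recovers the almost sure rate of~\cite{AINR} for all regular data. The estimates of~\cite{AINR} bound the probability in \eqref{e:rateUpper} by $e^{-cN}$. Overshooting steps $h>1$ and continuous time are considered in~\cite{AINR} but not here.

Earlier results on convergence to the support for Gaussian noise are due to Pidstrigach~\cite{Pid} and De Bortoli~\cite{DB}. Li et al.~\cite{Li} show that geometry is more stable than density under score errors. Chandramoorthy and de Clercq~\cite{CdC} study infinitesimal errors for general generative dynamics, Cao et al.~\cite{Cao} study the support under guidance, and Liao~\cite{Liao} treats empirical data with singular score errors. Permenter and Yuan~\cite{PY} analyze deterministic sampling as inexact gradient descent on the squared distance to the data. They assume a relative error with respect to the projection rather than the true denoiser, so the layer around the cut-locus plays no role there. To our knowledge, no earlier work computes the tolerance of a non-Gaussian noise.

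The integration by parts in Lemma~\ref{l:divergence} is Stein's~\cite{Stein}. Its use to bound the set where a monotone map jumps is in the spirit of the estimates for singular sets of convex functions in~\cite{AAC}. That noise prevents convergence to unstable equilibria is classical in stochastic approximation~\cite{Pem}. In our setting the noise decays geometrically and competes with a systematic error, and the outcome depends on the tail.

\subsection*{Plan of this paper}

Section~\ref{s:recovery} proves the first assertions of Theorems~\ref{t:light}, \ref{t:radial} and~\ref{t:rate}. Section~\ref{s:failure} proves their second assertions, and Theorem~\ref{t:iid}. The lemmas used in these two sections are proved afterwards. Section~\ref{s:divergence} treats the divergence of the denoiser, Section~\ref{s:step} the effect of one step, Section~\ref{s:concentration} the concentration of the posterior, and Section~\ref{s:saddle} the data distributions that trap the sampler.

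\section{Support recovery for log-concave noise}\label{s:recovery}

\subsection{The ingredients of the proof}

Let $\norm\cdot$ be a norm that is $C^1$ away from the origin. It will be $W^{1/p}$ in the proof of Theorem~\ref{t:light}, and the Euclidean norm in the other proofs. Let $\nu(u)$ be its gradient at $u\ne0$, and put $\nu(0)=0$. Then $\nu(u)\cdot u=\norm u$ and $\abs{\nu(u)\cdot u'}\le\norm{u'}$, so that
\[
B(u,u')\defeq\norm{u'}-\nu(u)\cdot u'\in[0,2\norm{u'}]\,.
\]
We follow the distance $D(x)\defeq\min_{y\in\cM}\norm{x-y}$ and the three quantities
\begin{equation}\label{e:quantities}
g_\sigma(x)\defeq\zeta_\sigma(x)-x=-\E_\pi U\,,\qquad
e_\sigma(x)\defeq\E_\pi\norm U-D(x)\,,\qquad
\beta_\sigma(x)\defeq\E_\pi B(U,U')\,.
\end{equation}
The first is the exact drift. The second measures how far the posterior is from the nearest points, and the third how much it is spread over different directions. We drop $\sigma$ and $x$ when they are clear. Directly from the definitions,
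\begin{equation}\label{e:betaBounds}
e\ge0\,,\qquad 0\le\beta\le2(D+e)\,,\qquad\text{and}\quad\beta\ge D-\abs g\ \text{ for the Euclidean norm}.
\end{equation}
Throughout we write $\lambda_0\defeq1-h(1-\delta)<1$.

The first lemma says that a step reduces the distance unless $\beta$ or $e$ is large.

\begin{lemma}\label{l:step}
Let $v\in\R^d$ satisfy $\abs{v-g}\le\delta\abs g$.
\begin{enumerate}
\item Suppose $\delta<\min_{u\ne0}\norm u/(\abs u\abs{\nu(u)})$. There are $h_0,c,C>0$, depending only on $\delta$ and the norm, such that for $h\le h_0$,
\[
D(x+hv)\le(1-ch)D(x)+C(\beta+e)\,.
\]
\item For the Euclidean norm and every $h\in(0,1]$,
\[
D(x+hv)^2\le D(x)^2-(1-\lambda_0^2)\abs g^2+\big(2D(x)+\diam\cM\big)e\,.
\]
\end{enumerate}
\end{lemma}

The second lemma connects $\beta$ with the divergence in Lemma~\ref{l:divergence}.

\begin{lemma}\label{l:spread}
Let $\Psi$ be convex, nondecreasing and $C^1$ on $(0,\infty)$, and let $H(u)=\Psi(\norm u)$. For $x\notin\cM$,
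\[
\tfrac12\E_\pi\big[(U-U')\cdot(\nabla H(U)-\nabla H(U'))\big]\ge\Psi'(D(x))\,\beta\,.
\]
\end{lemma}

The third lemma controls $e$.

\begin{lemma}\label{l:concentration}
\begin{enumerate}
\item Under the hypotheses of the first assertion of Theorem~\ref{t:light}, $e_{\sigma_n}\to0$ uniformly on bounded sets.
\item Under the hypotheses of the first assertion of Theorem~\ref{t:radial}, $e_\sigma(x)\le C\sigma\log(2+1/\sigma)$ for all $x\in\R^d$ and $\sigma\le\sigma_0$.
\end{enumerate}
\end{lemma}

We prove these lemmas in Sections~\ref{s:divergence}--\ref{s:concentration}, and record here a few simple facts about the iterates. Let $\cF_n$ be generated by $\xi_1,\dots,\xi_n$. Write $D_n=D(X_n)$, and let $g_n,e_n,\beta_n,\Gamma_n$ be the values of the corresponding functions at $(\sigma_n,X_n)$. The logarithmic moment in \eqref{e:xi} implies
\begin{equation}\label{e:logMoment}
\sum_n\P\big(\abs{\xi}>c\,\theta^n\big)<\infty\quad\text{for all }c>0,\ \theta>1\,.
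\end{equation}
In particular, $\sum_n\sigma_n\abs{\xi_{n+1}}<\infty$ almost surely. Let $R_\cM=\max_{y\in\cM}\abs y$. Since $\abs{\zeta_\sigma}\le R_\cM$, we obtain from \eqref{e:relError} and \eqref{e:scheme} that
\begin{equation}\label{e:bounded}
\abs{X_{n+1}}\le\lambda_0\abs{X_n}+2hR_\cM+\sigma_n\abs{\xi_{n+1}}\,.
\end{equation}
Therefore, almost surely, $\abs{X_n}\le R\defeq1+2R_\cM/(1-\delta)$ for all large $n$. Finally, $X_n=\tilde X_n+\sigma_{n-1}\xi_n$, where $\tilde X_n$ is $\cF_{n-1}$-measurable. When $V$ is convex, \eqref{e:Stein} with $c=0$ gives
\begin{equation}\label{e:meanGamma}
\E[\Gamma_n\mid\cF_{n-1}]\le C_0\defeq R_\cM\norm{\nabla q}_{L^1}\quad\text{for all }n\ge1\,.
\end{equation}
This bound takes the place of a tube estimate for the cut-locus.

\subsection{Proof of the first assertion in Theorem~\ref{t:light}}

\begin{proof}
The function $W$ is convex, being a limit of convex functions. It is also even, homogeneous and positive away from the origin, so $W=\norm\cdot^p$ for a norm that is $C^1$ away from the origin. The minimum in Lemma~\ref{l:step} equals $\delta_*(W)$. Applying \eqref{e:shape} at $z$ and at $z/\alpha$ gives
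\begin{equation}\label{e:sRatio}
\frac{s(\sigma_{n+1})}{s(\sigma_n)}\to\alpha^{-p}\,.
\end{equation}
Since $p>1$, the sequence $\sigma_ns(\sigma_n)$ grows geometrically.

Convex functions that converge to a $C^1$ function do so together with their gradients, uniformly on bounded sets~\cite[Theorem~24.5]{Roc}. Thus $\nabla W_\sigma\to\nabla W$ in this sense, on $\R^d\setminus\{0\}$. As $\nabla V(u/\sigma)=\sigma s(\sigma)\nabla W_\sigma(u)$, identity \eqref{e:Gamma} and Lemma~\ref{l:spread} with $\Psi(t)=t^p$ give
\[
\Gamma_\sigma(x)\ge\sigma s(\sigma)\big(pD(x)^{p-1}\beta_\sigma(x)-o(1)\big)\quad\text{as }\sigma\to0\,,
\]
uniformly over $x\notin\cM$ with $\abs x\le R$. Fix $\eps>0$. By \eqref{e:meanGamma} and Markov's inequality, for large $n$,
\[
\P\big(\abs{X_n}\le R,\ D_n\ge\eps,\ \beta_n\ge\eps\big)\le\frac{2C_0}{\eps^p\sigma_ns(\sigma_n)}\,.
\]
The right side is summable. Hence, almost surely, for all large $n$ we have $D_n<\eps$ or $\beta_n<\eps$. In both cases $\beta_n\le2\eps+2e_n$, by \eqref{e:betaBounds}. Lemma~\ref{l:concentration} shows that $e_n\to0$, and $\eps$ is arbitrary, so $\beta_n\to0$ almost surely.

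For $h\le h_0$, the first part of Lemma~\ref{l:step} now gives $D_{n+1}\le(1-ch)D_n+o(1)$. Thus $D_n\to0$. If $W$ is radial, we may rescale $s$ so that the norm is Euclidean. Then $\abs{g_n}\ge D_n-o(1)$ by \eqref{e:betaBounds}, and the second part of Lemma~\ref{l:step} gives $D_{n+1}^2\le\lambda_0^2D_n^2+o(1)$ for every $h\le1$.
\end{proof}

\subsection{Proof of the first assertion in Theorem~\ref{t:radial}}

For exponential tails the layer is as wide as the injected noise, and the iterates may visit it infinitely often. We show that these visits do no harm, and that the iterates cannot remain there.

\begin{proof}
The function $\psi$ is convex and nondecreasing. Since $k$ is integrable, $\psi'(t_0)>0$ for some $t_0>0$. By \eqref{e:Gamma}, \eqref{e:betaBounds} and Lemma~\ref{l:spread} with $\Psi(t)=\psi(t/\sigma)$,
\begin{equation}\label{e:radialGamma}
\Gamma_\sigma(x)\ge\psi'\Big(\frac{D(x)}\sigma\Big)\big(D(x)-\abs{g_\sigma(x)}\big)\quad\text{for }x\notin\cM\,.
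\end{equation}
The function $D^2$ is Lipschitz on bounded sets. Hence Lemmas~\ref{l:step} and~\ref{l:concentration} show that, whenever $\abs{X_n},\abs{X_{n+1}}\le R$,
\begin{equation}\label{e:descent}
D_{n+1}^2\le D_n^2-(1-\lambda_0^2)\abs{g_n}^2+C\sigma_n\big(1+n+\abs{\xi_{n+1}}\big)\,.
\end{equation}
The last term is almost surely summable. Therefore $D_n$ converges and $g_n\to0$, almost surely.

Fix $\eps>0$. We claim that there is $\eta>0$ such that, for all large $n$ and all $x$ with $\abs x\le R+1$ and $D(x)\ge4\eps$,
\begin{equation}\label{e:kick}
\P\big(\abs{g_{\sigma_n}(x+\sigma_{n-1}\xi)}>\eta\big)\ge\eta\,.
\end{equation}
Let $\eta\le\min\{\eps,1/4\}$, and take $n$ so large that $\P(\sigma_{n-1}\abs\xi>\eta)\le\eta$ and $\sigma_nt_0\le3\eps$. Suppose that \eqref{e:kick} fails for some $x$. Then the set
\[
S=\big\{w\ \big|\ \abs{g_{\sigma_n}(x+\sigma_{n-1}w)}>\eta\ \text{ or }\ \sigma_{n-1}\abs w>\eta\big\}
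\]
satisfies $\int_Sq\le2\eta\le1/2$. For $w\notin S$, inequality \eqref{e:radialGamma} gives $\Gamma_{\sigma_n}(x+\sigma_{n-1}w)\ge2\eps\psi'(t_0)$, and we also have $\abs{\zeta_{\sigma_n}(x+\sigma_{n-1}w)-x}\le2\eta$. Using \eqref{e:Stein} with $c=x$, we obtain
\[
\eps\psi'(t_0)\le2\eta\norm{\nabla q}_{L^1}+(R+1+R_\cM)\int_S\abs{\nabla q}\,.
\]
Since $q>0$, the finite measure $\abs{\nabla q}\,dw$ is absolutely continuous with respect to $q\,dw$. The right side thus tends to zero as $\eta\to0$, uniformly in $S$. For small $\eta$ this is a contradiction, which proves \eqref{e:kick}.

On the event $\lim D_n>4\eps$, estimate \eqref{e:kick} applies to $x=\tilde X_n$ for all large $n$. Consequently $\sum_n\P(\abs{g_n}>\eta\mid\cF_{n-1})=\infty$ on this event. By L\'evy's conditional Borel--Cantelli lemma, $\abs{g_n}>\eta$ then holds infinitely often, almost surely. As $g_n\to0$, the event is null.
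\end{proof}

\subsection{Proof of the first assertion in Theorem~\ref{t:rate}}

\begin{proof}
Fix $\eta\in(0,1)$ and let $N_1=\lceil\eta N\rceil$. Let $\Omega_N$ be the event that $\abs{\xi_n}\le N^2$ for all $n\le N$. Its complement has probability $O(e^{-cN^4})$. If $N$ is large, then on $\Omega_N$ inequality \eqref{e:bounded} gives $\abs{X_n}\le R$ for $N_1\le n\le N$. Moreover, the error terms in \eqref{e:descent} for $N_1\le n<N$ add up to at most $\eps^2/2$.

Suppose that $\Omega_N$ occurs and $D_N>\eps$. Summing \eqref{e:descent} shows that $D_n\ge\eps/2$ for all $N_1\le n\le N$, and that $\sum_{N_1\le n<N}\abs{g_n}^2$ is bounded by a constant. Thus there is an integer $K$, independent of $N$, such that the event
\[
A_n\defeq\{D_n\ge\eps/2,\ \abs{g_n}\le\eps/4\}
\]
occurs for all but at most $K$ indices $n\in[N_1,N)$. Since $\psi'(t)=t^{p-1}$, estimates \eqref{e:radialGamma} and \eqref{e:meanGamma} give
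\[
\P(A_n\mid\cF_{n-1})\le C\sigma_n^{p-1}\,.
\]
These bounds decrease with $n$. A union bound over the $K$ excluded indices, followed by successive conditioning, yields
\[
\P(D_N>\eps)\le\P(\Omega_N^c)+N^K\prod_{n=N_1}^{N-K-1}C\sigma_n^{p-1}\,.
\]
The logarithm of the last term is $-\frac12(p-1)(1-\eta^2)N^2\log(1/\alpha)+O(N)$. Letting $\eta\to0$ proves \eqref{e:rateUpper}.
\end{proof}

\begin{remark}\label{r:exponential}
For the same noise and regular data, $D_n=O(\theta^n)$ almost surely, for every $\theta>\max\{\lambda_0,\alpha^{1/2},\alpha^{1-1/p}\}$. Indeed, \eqref{e:meanGamma} implies that $\Gamma_n\le n^2$ for all large $n$. Given $\eta>0$, it then follows from \eqref{e:radialGamma} that either $\abs{g_n}\ge(1-\eta)D_n$ or $D_n^p\le n^2\sigma_n^{p-1}/\eta$. Inserting this alternative in \eqref{e:descent} and iterating gives the claim. For $p=2$ this is the almost sure rate of~\cite{AINR}.
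\end{remark}

\section{Failure of support recovery}\label{s:failure}

All our examples use the same construction. Given a continuous vector field $\tilde g_\sigma$, we set
\begin{equation}\label{e:clip}
\hat\zeta_\sigma(x)\defeq\zeta_\sigma(x)+P\big(\tilde g_\sigma(x)-g_\sigma(x)\big)\,,
\end{equation}
where $P$ is the nearest point projection onto the closed ball of radius $\delta\abs{g_\sigma(x)}$ about the origin. This denoiser is continuous and $\delta$-accurate. At every point where
\begin{equation}\label{e:admissible}
\abs{\tilde g_\sigma(x)-g_\sigma(x)}\le\delta\abs{g_\sigma(x)}\,,
\end{equation}
its drift $\hat\zeta_\sigma(x)-x$ equals $\tilde g_\sigma(x)$. We also use that, since $q>0$, each $X_n$ with $n\ge1$ lies in any given nonempty open set with positive probability.

\subsection{Proof of the second assertion in Theorem~\ref{t:light}}

When $\delta>\delta_*(W)$, the error can turn a step towards one cluster into a step that brings the other cluster closer. We use this to make the sampler oscillate between them.

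\begin{proof}
Choose a unit vector $y$ at which $W$ is differentiable, and a number $\delta'$, such that
\[
\frac{y\cdot\nabla W(y)}{\abs{\nabla W(y)}}<\delta'<\delta\,.
\]
Here $y\cdot\nabla W(y)=pW(y)>0$. Set
\[
v=y-\delta'\frac{\nabla W(y)}{\abs{\nabla W(y)}}\,,\qquad x_+=-\frac h2v\,,\qquad\tilde g_\sigma(x)=-\frac{2x}h\,.
\]
Then $v\cdot\nabla W(y)<0$, $\abs{v-y}=\delta'$, $\abs{x_+}\le h$ and $\tilde g_\sigma(x_+)=v$. Since $W$ is even and differentiable at $y$, for all sufficiently small $h\le1/4$ we have
\begin{equation}\label{e:strict}
W(x_+-y)<W(x_++y)\qquad\text{and}\qquad\abs{v-(y-x_+)}<\delta\abs{y-x_+}\,.
\end{equation}

Let $r\in(0,1/8)$ be small, and let $\rho_0$ be supported in $B(y,r)\cup B(-y,r)$ and charge both balls. By \eqref{e:sRatio}, whose derivation used only \eqref{e:shape}, we have $s(\sigma_n)\to\infty$. The first inequality in \eqref{e:strict} and \eqref{e:shape} then show that $\pi_{\sigma_n,x}(B(-y,r))\to0$, uniformly for $x\in B(x_+,r)$. Hence $\abs{\zeta_{\sigma_n}-y}\le2r$ on $B(x_+,r)$ for large $n$. If $r$ is small enough, the second inequality in \eqref{e:strict} implies \eqref{e:admissible} on this ball. The same reasoning applies on $B(-x_+,r)$.

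Consequently, for large $n$ and $X_n\in B(\pm x_+,r)$, the denoiser \eqref{e:clip} gives $X_{n+1}=-X_n+\sigma_n\xi_{n+1}$. For large $n_0$, the independent events
\[
X_{n_0}\in B(x_+,r/2)\qquad\text{and}\qquad\sum_{n\ge n_0}\sigma_n\abs{\xi_{n+1}}<r/2
\]
both have positive probability. On their intersection, $(-1)^{n-n_0}X_n\in B(x_+,r)$ for all $n\ge n_0$, and so $d(X_n,\cM)\ge1-h-2r\ge1/2$.
\end{proof}

\subsection{A trap at a slow saddle}

For isotropic noise the oscillation above is not available. We use a saddle point of the drift instead. The error allowed by \eqref{e:relError} is proportional to the drift, so it vanishes at the saddle. If, however, the saddle has a very slow stable direction, then the drift along this direction decays more slowly than the injected noise. It leaves enough room for an error that cancels the unstable components. The next lemma, proved in Section~\ref{s:saddle}, supplies such a saddle.

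\begin{lemma}\label{l:saddle}
Assume one of the following.
\begin{enumerate}
\item[(a)] $k=e^{-\psi(\abs z)}$, and \eqref{e:heavy} holds for some $a\in(1,\infty]$ and some $p\ge0$.
\item[(b)] $k$ is as in the third assertion of Theorem~\ref{t:iid}, and $p=0$.
\end{enumerate}
For every $\lambda\in(0,1/4)$ there are a regular distribution $\rho_0$ with $d(0,\cM)\ge1$, a linear subspace $L$, a unit vector $\omega\in L$, and constants $C>0$, $r\in(0,1/4]$, with the following property. Let $x^\circ$ be the orthogonal projection of $x$ onto $L$. For $\abs x\le r$ and all sufficiently small $\sigma$,
\begin{gather}
\zeta_\sigma(x^\circ)=(1-\ell)(x\cdot\omega)\,\omega\quad\text{for some }\ell=\ell(\sigma,x)\in[\lambda/2,2\lambda]\,,\label{e:slow}\\
\abs{\zeta_\sigma(x)-\zeta_\sigma(x^\circ)}\le C\sigma^{-p}\abs{x-x^\circ}\,.\label{e:wide}
\end{gather}
In case (a), $L$ is a hyperplane, and $\rho_0$ has a positive analytic density on a circle if $a<\infty$, and is uniform on two circles if $a=\infty$.
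\end{lemma}

Take $\rho_0$ from this lemma, fix $\delta>0$, and define $\hat\zeta_\sigma$ by \eqref{e:clip} with
\[
\tilde g_\sigma(x)=g_\sigma(x^\circ)-\frac{x-x^\circ}h\,.
\]
Let $\abs x\le r$ and let $\sigma$ be small. By \eqref{e:wide}, both $\abs{\tilde g_\sigma(x)-g_\sigma(x)}$ and $\abs{g_\sigma(x)-g_\sigma(x^\circ)}$ are at most $C_1\sigma^{-p}\abs{x-x^\circ}$, with $C_1$ depending on $C$ and $h$. By \eqref{e:slow}, $\abs{g_\sigma(x^\circ)}\ge\lambda\abs{x\cdot\omega}/2$. Hence \eqref{e:admissible} holds as soon as
\begin{equation}\label{e:cone}
\abs{x-x^\circ}\le c_1\sigma^p\abs{x\cdot\omega}\,,\qquad c_1\defeq\frac{\delta\lambda}{4C_1}\,.
\end{equation}
At such a point the drift step takes $x$ to $x^\circ+hg_\sigma(x^\circ)$. By \eqref{e:slow}, this point lies in $L$, has norm at most $\abs x$, and has $\omega$-component $(1-h\ell)(x\cdot\omega)$.

Let $b=1-3h\lambda\in(0,1)$, and define the events
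\begin{align*}
G_n&=\big\{X_n\cdot\omega\ge b^n,\quad\abs{X_n-X_n^\circ}\le c_1\sigma_n^pb^n,\quad\abs{X_n}\le r-b^n\big\}\,,\\
E_n&=\big\{\sigma_n\abs{\xi_{n+1}}\le h\lambda b^n,\quad\sigma_n\abs{\xi_{n+1}-\xi_{n+1}^\circ}\le c_1\sigma_{n+1}^pb^{n+1}\big\}\,.
\end{align*}
For all large $n$ we have $G_n\cap E_n\subseteq G_{n+1}$. Indeed, on $G_n\cap E_n$ condition \eqref{e:cone} holds at $X_n$, and so
\[
X_{n+1}\cdot\omega\ge(1-2h\lambda)b^n-h\lambda b^n=b^{n+1}\,,\qquad
\abs{X_{n+1}}\le r-b^n+h\lambda b^n\le r-b^{n+1}\,,
\]
while $X_{n+1}-X_{n+1}^\circ=\sigma_n(\xi_{n+1}-\xi_{n+1}^\circ)$. For large $n_0$ the set that defines $G_{n_0}$ has nonempty interior, so $\P(G_{n_0})>0$. The events $G_{n_0},E_{n_0},E_{n_0+1},\dots$ are independent. Therefore, for every $N>n_0$,
\begin{equation}\label{e:trap}
\P\big(d(X_n,\cM)\ge3/4\text{ for all }n_0\le n\le N\big)\ge\P(G_{n_0})\prod_{n=n_0}^{N-1}\P(E_n)\,.
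\end{equation}

\begin{proof}[Proof of the second assertion in Theorem~\ref{t:radial}]
Since $p<1$, we can choose $\lambda$, depending only on $h,\alpha$ and $p$, so that $b>\alpha^{1-p}$. Then $E_n$ contains the event $\{\abs{\xi_{n+1}}\le c\,\theta^n\}$, where $\theta=b/\alpha^{1-p}>1$ and $c>0$. Each $E_n$ has positive probability, and $\sum_n\P(E_n^c)<\infty$ by \eqref{e:logMoment}. The product in \eqref{e:trap} thus has a positive limit as $N\to\infty$.
\end{proof}

\begin{proof}[Proof of the second assertion in Theorem~\ref{t:rate}]
Case (a) of Lemma~\ref{l:saddle} applies with $a=\infty$. Choose $\lambda$ so small that $b>\alpha$ and $\log(1/b)\le2\eta$. The first condition in $E_n$ confines $\xi_{n+1}$ to a ball whose radius tends to infinity. Since $L$ is a hyperplane, the second confines it to a slab about $L$ of width $c(\alpha^{p-1}b)^n$. The Gaussian density is bounded below on the unit ball, so $\P(E_n)\ge c'(\alpha^{p-1}b)^n$ for large $n$. Inserting this in \eqref{e:trap} gives \eqref{e:rateLower}.
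\end{proof}

\subsection{Proof of Theorem~\ref{t:iid}}

\begin{proof}
Let $\phi$ be regularly varying with index $p>0$. As $\phi$ is also even and locally bounded, $\phi(t/\sigma)/\phi(1/\sigma)\to\abs t^p$ uniformly on bounded intervals~\cite[Theorem~1.5.2]{BGT}. Hence $k$ has tail shape $W(z)=\sum_i\abs{z_i}^p$. At $z=(1,t,\dots,t)$, with $t>0$, the quotient in \eqref{e:deltaStar} equals
\[
\frac{1+(d-1)t^p}{\big(1+(d-1)t^2\big)^{1/2}\big(1+(d-1)t^{2p-2}\big)^{1/2}}\,.
\]
If $p<1$, this tends to zero as $t\to0$. In general, take $t=(d-1)^{-1/p}$. The numerator is then $2$. The two factors in the denominator are at least one, and are at least $(d-1)^{1/2-1/p}$ and $(d-1)^{1/p-1/2}$ respectively. The first assertion now follows from the second assertion of Theorem~\ref{t:light}.

Next let $p>1$, and let $p'$ be the conjugate exponent. The gradient $\nu(z)$ of the $\ell^p$ norm has unit $\ell^{p'}$ norm. Recall that $\abs z\le\norm z_r$ for $r\le2$, and $\abs z\le d^{1/2-1/r}\norm z_r$ for $r\ge2$. Since $\abs{1/2-1/p}=\abs{1/2-1/p'}$, we get $\abs z\abs{\nu(z)}\le d^{\abs{1/2-1/p}}\norm z_p$. Thus $\delta_*(W)\ge d^{-\abs{1/2-1/p}}$, and Theorem~\ref{t:light} gives the second assertion.

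The third assertion is proved in the same way as the second assertion of Theorem~\ref{t:radial}, using case (b) of Lemma~\ref{l:saddle}.
\end{proof}

\section{The divergence of the denoiser: the proofs of Lemmas~\ref{l:divergence} and~\ref{l:spread}}\label{s:divergence}

\begin{proof}[Proof of Lemma~\ref{l:divergence}]
A finite convex function is locally Lipschitz, and $\cM$ is compact. Hence $\zeta_\sigma$ is a quotient of locally Lipschitz functions with a positive denominator. If $x$ is not an atom of $\rho_0$, then dominated convergence allows us to differentiate under the integrals in \eqref{e:posterior}. This gives
\begin{equation}\label{e:derivative}
\partial_i\zeta_\sigma(x)=-\frac1\sigma\Cov_\pi\Big(Y,\ \partial_iV\Big(\frac U\sigma\Big)\Big)=\frac1\sigma\Cov_\pi\Big(U,\ \partial_iV\Big(\frac U\sigma\Big)\Big)\,.
\end{equation}
Taking the trace, and writing the covariance in terms of two independent samples, we obtain the identity in \eqref{e:Gamma}. The right side is nonnegative because $\nabla V$ is monotone.

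The field $F(w)=\zeta_\sigma(x+\sigma'w)-c$ is bounded and locally Lipschitz, and
\[
\nabla\cdot F(w)=\frac{\sigma'}\sigma\,\Gamma_\sigma(x+\sigma'w)\ge\Gamma_\sigma(x+\sigma'w)\ge0
\]
almost everywhere. Let $0\le\chi_j\le1$ be smooth, compactly supported cutoffs with $\chi_j=1$ on $B(0,j)$ and $\abs{\nabla\chi_j}\le1/j$. Then
\[
\int(\nabla\cdot F)\,q\chi_j=-\int F\cdot\nabla(q\chi_j)\le\int\abs F\abs{\nabla q}+\frac{\sup\abs F}j\,.
\]
Fatou's lemma now gives \eqref{e:Stein}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:spread}]
For $u,u'\ne0$, put $A=\Psi'(\norm u)$ and $A'=\Psi'(\norm{u'})$. Since $\nabla H(u)=A\nu(u)$ and $\nu(u)\cdot u=\norm u$,
\[
(u-u')\cdot\big(\nabla H(u)-\nabla H(u')\big)=A\,B(u,u')+A'B(u',u)+(A-A')\big(\norm u-\norm{u'}\big)\,.
\]
The last term is nonnegative because $\Psi'$ is nondecreasing. For $u=U$ and $u'=U'$ we have $A,A'\ge\Psi'(D(x))$, and $B\ge0$. Averaging proves the lemma.
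\end{proof}

\section{The effect of one step: the proof of Lemma~\ref{l:step}}\label{s:step}

\begin{proof}
Both parts start from the inequality $D(x+hv)\le\norm{U+hv}$, which holds because $Y\in\cM$.

We begin with the Euclidean case. Since $\E_\pi U=-g$,
\[
\E_\pi\abs{U+hv}^2=\E_\pi\abs U^2-\abs g^2+\abs{hv-g}^2\,,
\]
and $\abs{hv-g}\le(1-h)\abs g+h\delta\abs g=\lambda_0\abs g$. Also $D\le\abs U\le D+\diam\cM$, so that
\[
\E_\pi\abs U^2-D^2=\E_\pi\big[(\abs U-D)(\abs U+D)\big]\le(2D+\diam\cM)\,e\,.
\]
This proves the second part.

For the first part, choose $\theta<1$ such that $\delta\abs u\abs{\nu(u)}<\theta\norm u$ for all $u\ne0$. We claim that there is a constant $C$ with
\begin{equation}\label{e:angle}
\delta\abs{\nu(u)}\abs{u'}\le\theta\norm{u'}+C\,B(u,u')\quad\text{for all }u\ne0,\ u'\in\R^d\,.
\end{equation}
By homogeneity we may take $\norm u=\norm{u'}=1$. If $B(u,u')=0$, then $\nu(u)$ is a subgradient of the norm at $u'$. Hence $\nu(u)=\nu(u')$, and $\delta\abs{\nu(u)}\abs{u'}<\theta$. The continuous function $B$ is therefore bounded away from zero on the compact set where $\delta\abs{\nu(u)}\abs{u'}\ge\theta$. This proves \eqref{e:angle}.

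Write $\bar D=\E_\pi\norm U=D+e$, and note that $\abs v\le2\abs g\le C_2\bar D$, with $C_2$ depending only on the norm. If $e\ge D$, then $D(x+hv)\le D+\norm v\le Ce$, and we are done. Suppose that $e<D$. Then $U\ne0$ and $\abs v\le2C_2\norm U$. We have $g=-\E_\pi U'$ and $\abs{v-g}\le\delta\E_\pi\abs{U'}$. By the independence of $U$ and $U'$, and by \eqref{e:angle},
\begin{equation}\label{e:slope}
\E_\pi[\nu(U)\cdot v]\le-\E_\pi[\nu(U)\cdot U']+\delta\,\E_\pi\big[\abs{\nu(U)}\abs{U'}\big]\le-(1-\theta)\bar D+(1+C)\beta\,.
\end{equation}
The norm is homogeneous, and uniformly differentiable near its unit sphere. Hence there is $h_0>0$ such that, for $h\le h_0$ and $\abs v\le2C_2\norm U$,
\[
\norm{U+hv}\le\norm U+h\,\nu(U)\cdot v+\frac{1-\theta}{2C_2}\,h\abs v\,.
\]
Averaging, and using \eqref{e:slope} and $\abs v\le C_2\bar D$, we arrive at
\[
D(x+hv)\le\Big(1-\frac{1-\theta}2h\Big)\bar D+(1+C)h\beta\,.
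\]
Since $\bar D=D+e$, this proves the first part with $c=(1-\theta)/2$.
\end{proof}

\section{Concentration of the posterior: the proof of Lemma~\ref{l:concentration}}\label{s:concentration}

\begin{proof}
Let $\mu(r)=\inf_{y\in\cM}\rho_0(\{y'\mid\norm{y'-y}\le r\})$. We can cover $\cM$ by finitely many balls of radius $r/2$ centered on $\cM$, and each has positive mass. Thus $\mu(r)>0$ for every $r>0$. The points within $r$ of a nearest point to $x$ have mass at least $\mu(r)$, and are within $D(x)+r$ of $x$.

For the first part, the posterior is proportional to $\exp(-s(\sigma)W_\sigma(x-y))\rho_0(dy)$. Since $(D+2r)^p-(D+r)^p\ge r^p$, assumption \eqref{e:shape} gives
\[
\pi_{\sigma,x}\big(\norm U>D(x)+2r\big)\le\frac1{\mu(r)}\exp\big(-s(\sigma)(r^p-o(1))\big)\,,
\]
uniformly for $x$ in a bounded set. By \eqref{e:sRatio}, the right side tends to zero along $\sigma_n$. The variable $\norm U-D(x)$ is bounded and $r$ is arbitrary, so $e_{\sigma_n}\to0$ uniformly on that set.

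For the second part, choose $t_0>0$ with $\psi'(t_0)>0$, and let $r=t_0\sigma$. The relative entropy of $\pi_{\sigma,x}$ with respect to $\rho_0$ is nonnegative. Together with Jensen's inequality, this gives
\[
\psi\Big(\frac{\E_\pi\abs U}\sigma\Big)\le\E_\pi\psi\Big(\frac{\abs U}\sigma\Big)\le-\log\int e^{-\psi(\abs{x-y}/\sigma)}\rho_0(dy)\le\psi\Big(\frac{D+r}\sigma\Big)+\log\frac1{\mu(r)}\,.
\]
The slope of $\psi$ is at least $\psi'(t_0)$ on $[(D+r)/\sigma,\infty)$. Therefore
\[
e_\sigma(x)\le t_0\sigma+\frac\sigma{\psi'(t_0)}\log\frac1{\mu(t_0\sigma)}\,,
\]
and the claim follows from \eqref{e:regular}.
\end{proof}

\section{Construction of a slow saddle: the proof of Lemma~\ref{l:saddle}}\label{s:saddle}

\begin{proof}
Let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors. In each construction below, $V$ is $C^1$ near $(x-y)/\sigma$ for $\abs x\le1/4$ and $y\in\cM$, and our hypotheses give $\sigma^{-1}\abs{\nabla V((x-y)/\sigma)}\le C\sigma^{-p}$ for small $\sigma$. Formula \eqref{e:derivative}, which does not use convexity, then implies \eqref{e:wide}. It remains to arrange \eqref{e:slow}.

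\emph{Case I: isotropic noise with $a=\infty$.} Define $R_0$ by $\lambda=1/(R_0+1)$. Let $\rho_0$ be uniform on the two circles of radius $R_0$ in the plane of $\mathbf e_1,\mathbf e_2$ with centers $\pm(R_0+1)\mathbf e_1$. Take $L=\{x_1=0\}$ and $\omega=\mathbf e_2$.

Let $x\in L$. By symmetry, $\zeta_\sigma(x)$ is a multiple of $\mathbf e_2$, and the two circles contribute equally to it. Condition the posterior on one of the circles, with center $c$. The resulting law is symmetric about the line through $c$ and $x_2\mathbf e_2$, so its mean has the form
\[
c+m_\sigma(x)\,\frac{x_2\mathbf e_2-c}{\abs{x_2\mathbf e_2-c}}\,.
\]
Since $t\psi'(t)\to\infty$, we have $\psi(t'/\sigma)-\psi(t/\sigma)\to\infty$, locally uniformly for $0<t<t'$. The conditioned posterior therefore concentrates at the nearest point of the circle, and $m_\sigma(x)\to R_0$ uniformly for $\abs x\le1/4$. Thus
\[
\zeta_\sigma(x)=\frac{m_\sigma(x)}{\sqrt{(R_0+1)^2+x_2^2}}\,x_2\mathbf e_2\,.
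\]
The coefficient tends to $R_0/(R_0+1)=1-\lambda$ as $\sigma\to0$ and $x\to0$. This gives \eqref{e:slow} for small $r$.

\emph{Case II: polynomial tails.} For isotropic noise with $a<\infty$, take $L$ and $\omega$ as in Case~I. Let $\rho_0$ have density proportional to $\exp(\kappa(y_1^2-y_2^2))$ on the unit circle in the plane of $\mathbf e_1,\mathbf e_2$. As $\kappa$ ranges over $\R$, the integral $\int y_2^2\,d\rho_0$ takes every value in $(0,1)$.

For noise with independent coordinates, take $\omega=(\mathbf e_1-\mathbf e_2)/\sqrt2$ and $L=\R\omega$. Let $\rho_0$ be the law of $Y\in\{-1,1\}^d$, where $Y_1,Y_1Y_2,Y_3,\dots,Y_d$ are independent, the signs $Y_1,Y_3,\dots,Y_d$ are symmetric, and $\P(Y_1Y_2=-1)=\kappa$. Then $\int(y\cdot\omega)^2d\rho_0=2\kappa$.

In both constructions we can choose $\kappa$ so that
\begin{equation}\label{e:tuning}
a\int(y\cdot\omega)^2\,\rho_0(dy)=1-\lambda\,.
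\end{equation}
For $x\in L$, the vector $\zeta_\sigma(x)$ is a multiple of $\omega$, and it vanishes when $x\cdot\omega=0$. In the first construction this follows from the reflections in $x_1$ and $x_2$. In the second it follows from the maps $x\mapsto-x$ and $(x_1,x_2)\mapsto(-x_2,-x_1)$, and the reflections in $x_3,\dots,x_d$. Each of these maps preserves both $k$ and $\rho_0$.

As $\sigma\to0$, the field $-\sigma^{-1}\nabla V((x-y)/\sigma)$ converges uniformly for $\abs x\le1/4$ and $y\in\cM$. Its limit is $a(y-x)/\abs{y-x}^2$ in the first construction, and has components $a/(y_i-x_i)$ in the second. In both cases the limit is continuous, and equals $ay$ at $x=0$. Moreover, $V(-y/\sigma)$ is constant on $\cM$, so $\pi_{\sigma,0}=\rho_0$. Integrating the field along the segment from $0$ to $x$ shows that the density of $\pi_{\sigma,x}$ with respect to $\rho_0$ also converges uniformly. By \eqref{e:derivative}, the derivative of $\omega\cdot\zeta_\sigma$ in the direction $\omega$ therefore converges uniformly to a continuous function of $x$. By \eqref{e:tuning}, the value of this function at the origin is
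\[
\Cov_{\rho_0}(Y\cdot\omega,\ aY\cdot\omega)=1-\lambda\,.
\]
For small $r$ and $\sigma$, the derivative thus lies in $[1-2\lambda,1-\lambda/2]$ throughout the ball $\abs x\le r$. The mean value theorem, applied on the segment from $x^\circ-(x\cdot\omega)\omega$ to $x^\circ$, gives \eqref{e:slow}.
\end{proof}

\end{document}
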